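# One More Modality Makes the Logic of Agent Awareness Non-Axiomatisable over Finite Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Naumov and Pavlova axiomatised knowledge together with de re and de dicto awareness of agents. This paper adds one modality: "I know of every other agent with property $\varphi$ that she has this property and is aware of me". The formulae of the extended language that are valid in all finite models are not recursively enumerable. Hence no effective logical system is sound and complete for these models. Over arbitrary models, the same language is decidable. Decidability is proved for the whole two-variable term-modal logic with equality, with S5 relations, a constant domain, and no individual constants. Without equality, that logic has the finite model property.

## Introduction

A fleet of robots is finite, and so is the set of agents that any one robot has noticed. A designer who verifies such a fleet needs the laws of awareness that hold under these conditions. This paper shows that, already in a small language, no algorithm can list those laws.

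Naumov and Pavlova (2025) regard awareness of an agent as knowledge that she is present. They give a complete system for knowledge $\mathsf K$, de re awareness $\mathsf R$, and de dicto awareness $\mathsf D$, allowing infinitely many agents. One of their motivating examples is a robot $x$ that knows it has been noticed by someone else:
$$\exists y\,(y\ne x\wedge \mathsf K_x\mathsf K_y\,\mathrm{Present}(x)).$$
Safety rules often need the universal counterpart of this condition:

> *A forklift may move only if it knows of every other worker in the hall that she is a worker and is **aware** of it.*

For a general property $\varphi$, the condition reads
$$\forall y\,\big(y\neq x\wedge\varphi(y)\to \mathsf K_x(\varphi(y)\wedge \mathsf K_y\,\mathrm{Present}(x))\big).$$
We write it as $\mathsf C\varphi$, for "contact". The results are as follows.

| Modalities | Validity in all models | Validity in finite models |
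|---|---|---|
| $\mathsf K,\mathsf R,\mathsf D$ | decidable (Theorem 2) | the same as in all models (Theorem 3) |
| $\mathsf K,\mathsf R,\mathsf D,\mathsf C$ | decidable (Theorem 2) | **not recursively enumerable** (Theorem 1) |

The lower bound persists if models may be infinite but each agent is aware of only finitely many agents. It arises because an agent is aware of the same agents in all worlds that she cannot distinguish. This lets formulae compare cardinalities, although the language has no counting operators.

The closest earlier work is in term-modal logic, where modalities are indexed by variables (Fitting, Thalmann, and Voronkov 2001). Padmanabha and Ramanujam (2019) proved that its two-variable fragment *without equality* is decidable over arbitrary accessibility relations, by bounding the size of models. Theorem 3 is an S5 analogue of their finite model property. Theorems 1 and 2 show that, with equality, the finite and unrestricted S5 problems lie on opposite sides of decidability. To our knowledge, both theorems are new. For comparison, two-variable modal logic with an unindexed modality is undecidable even without equality (Kontchakov, Kurucz, and Zakharyaschev 2005).

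Explicit cardinality comparison makes two-variable logic undecidable (Grädel, Otto, and Rosen 1999). We take from Bednarczyk et al. (2021) the idea of encoding multiplication by comparing numbers of neighbours. Kontchakov, Shkatov, and Wolter (2026) obtain related undecidability results for first-order modal logics with equality or counting over a particular class of finite frames. The decidability proof builds on the use of finite descriptions of infinite models in two-variable logic with counting (Grädel, Otto, and Rosen 1997). Benedikt, Kostylev, and Tan (2020) allow ultimately periodic conditions on numbers of neighbours. Here the conditions include multiplication, and we handle all conditions that are topologically closed and recursively enumerable.

## Running Example

Eve supervises a hall containing robots and visitors. She is neither. She knows who they are, and she knows that they have all noticed her:
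$$w,\mathrm{Eve}\Vdash \mathsf K(\mathsf C\,\text{“is a robot”}\wedge \mathsf C\,\text{“is a visitor”}).$$
She does not know which of them have noticed each other. In one world $u$ that she considers possible, they are paired off: each robot is aware of exactly one visitor, each visitor is aware of exactly one robot, and this awareness is mutual.

World $u$ therefore has as many robots as visitors. Worlds $u$ and $w$ have the same robots and the same visitors. So the two numbers are equal in $w$ too, even if nobody is paired off there. The lower bound has many agents make such comparisons at once, each in her own possible world.

The next two sections define the models and the language. We then prove the lower bound. The remaining sections establish a combinatorial lemma, decidability, and the finite model property without equality.

## Epistemic Models

We use the models of Naumov and Pavlova (2025), with a countably infinite set of propositional variables.

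**Definition 1.** An *epistemic model* consists of

1. a set $W$ of worlds and a set $\mathcal A$ of agents,
2. a set $P_w\subseteq\mathcal A$ of agents present in each world $w$,
3. an equivalence relation $\sim_a$ on $\{w\mid a\in P_w\}$ for each agent $a$,
4. a set $\pi(p)\subseteq\{(a,w)\mid a\in P_w\}$ for each variable $p$.

The model is *finite* if $W$ and $\mathcal A$ are finite. An agent $a\in P_w$ is *aware of* $b$ in $w$ if $b\in P_u$ for every $u\sim_a w$. The model is *mutual* if this relation is symmetric in every world.

## Syntax and Semantics

The language $\Phi$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf K\varphi\mid\mathsf R\varphi\mid\mathsf D\varphi\mid\mathsf C\varphi .$$

**Definition 2.** Let $a\in P_w$. The Boolean connectives have their usual meaning, and

1. $w,a\Vdash p$ if $(a,w)\in\pi(p)$;
2. $w,a\Vdash\mathsf K\varphi$ if $u,a\Vdash\varphi$ for every $u\sim_a w$;
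3. $w,a\Vdash\mathsf R\varphi$ if $a$ is aware in $w$ of some $b$ with $w,b\Vdash\varphi$;
4. $w,a\Vdash\mathsf D\varphi$ if every $u\sim_a w$ has some $b\in P_u$ with $u,b\Vdash\varphi$;
5. $w,a\Vdash\mathsf C\varphi$ if, for every $b\in P_w\setminus\{a\}$ with $w,b\Vdash\varphi$ and every $u\sim_a w$, we have $b\in P_u$, $\;u,b\Vdash\varphi$, and $b$ is aware of $a$ in $u$.

Only item 5 is new. In mutual models its last requirement is redundant, so there $\mathsf C\varphi$ just says that the agent knows of each other $\varphi$-agent that she is one.

A formula holds *throughout* $w$ if it holds at $w,a$ for all $a\in P_w$. It is *valid* in a class of models if it holds throughout all their worlds.

## Non-Axiomatisability

A *system* is a nonempty finite set of equations in unknowns $m_1,\dots,m_n$ of the forms
$$m_i=1,\qquad m_i+m_j=m_k,\qquad m_i\cdot m_j=m_k,$$
where $i,j,k$ are distinct.

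Solvability of polynomial equations in $\mathbb N$ is $\Sigma^0_1$-complete (Matiyasevich 1970), and so is solvability of systems. Indeed, rewrite a polynomial equation using only $1$, $+$, and $\cdot$, and name each subterm by an unknown. An equality $m=m'$ can be written as $m\cdot e=m'$ and $e=1$ with $e$ fresh. Such copies also make the indices distinct.

### Counting Formulae

Fix variables $p_1,\dots,p_n$. A *sort* is a nonempty disjunction of them. For a sort $\alpha$, put
$$[\alpha]_w=\{b\in P_w\mid w,b\Vdash\alpha\},\qquad [\alpha]_{w,a}=\{b\in[\alpha]_w\setminus\{a\}\mid a\text{ is aware of }b\text{ in }w\}.$$
The following abbreviation moves to a world that contains just the agents of whom one is aware:
$$\langle\varphi\rangle\;=\;\neg\mathsf K\neg\Big(\neg\mathsf R\neg\varphi\wedge\bigwedge_{i\le n}(\neg p_i\wedge\mathsf Cp_i\wedge\mathsf C\neg p_i)\Big).$$

**Lemma 1.** *If $w,a\Vdash\langle\varphi\rangle$, then*

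1. *every agent of whom $a$ is aware in $w$ is aware of $a$ in $w$;*
2. *$\varphi$ holds throughout some world $u$ such that $[\alpha]_u=[\alpha]_{w,a}$ for every sort $\alpha$.*

*Proof.* Choose $u\sim_a w$ where $a$ satisfies the formula in the large parentheses. Each $b\in P_u\setminus\{a\}$ satisfies $p_i$ or $\neg p_i$ for every $i$. By the $\mathsf C$-conjuncts, in every world of the $\sim_a$-class of $u$, agent $b$ is present, has the same values of $p_1,\dots,p_n$, and is aware of $a$.

Conversely, every agent of whom $a$ is aware belongs to $P_u$. Thus $P_u$ is exactly the set of agents of whom $a$ is aware, both in $w$ and in $u$. This gives item 1. The conjunct $\neg\mathsf R\neg\varphi$ now makes $\varphi$ true throughout $u$. Finally, $[\alpha]_u=[\alpha]_{w,a}$ because $a$ satisfies no $p_i$ in $u$. ⊠

For sorts $\alpha,\beta$ and distinct $i,j,k$, define
$$
\begin{aligned}
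\mathrm{one}(\beta)&=\neg\beta\wedge\mathsf R\beta\wedge\langle\beta\to(\mathsf C\beta\wedge\neg\mathsf D\beta)\rangle,\\
\mathrm{eq}(\alpha,\beta)&=(\alpha\to\mathrm{one}(\beta))\wedge(\beta\to\mathrm{one}(\alpha)),\\
\mathrm{sum}_{ijk}&=\neg(p_i\wedge p_j)\wedge\mathrm{eq}(p_i\vee p_j,\,p_k),\\
\mathrm{prod}_{ijk}&=\big(p_i\to(\neg p_j\wedge\mathsf Cp_j\wedge\langle\mathrm{eq}(p_j,p_k)\rangle)\big)\wedge\big(p_k\to\mathrm{one}(p_i)\big).
\end{aligned}
$$

**Lemma 2.** *In every epistemic model:*

1. *if $w,a\Vdash\mathrm{one}(\beta)$, then $a\notin[\beta]_w$ and $|[\beta]_{w,a}|=1$;*
2. *if $\mathrm{eq}(\alpha,\beta)$ holds throughout $w$, then $|[\alpha]_w|=|[\beta]_w|$;*
3. *if $\mathrm{sum}_{ijk}$ holds throughout $w$, then $|[p_i]_w|+|[p_j]_w|=|[p_k]_w|$;*
4. *if $\mathrm{prod}_{ijk}$ holds throughout $w$, then $|[p_i]_w|\cdot|[p_j]_w|=|[p_k]_w|$.*

*Proof.* (1) The first two conjuncts give $a\notin[\beta]_w$ and $[\beta]_{w,a}\neq\varnothing$. Take $u$ from Lemma 1 and suppose that $b,c\in[\beta]_u$ are distinct. Since $u,b\Vdash\mathsf C\beta$, agent $c$ is present and satisfies $\beta$ in every $v\sim_b u$. This contradicts $u,b\Vdash\neg\mathsf D\beta$.

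(2) By item 1, the two sets are disjoint, and each member of either is aware of exactly one member of the other. By Lemma 1(1), awareness between the sets is symmetric. It is therefore a bijection.

(3) This follows from item 2.

(4) Let $a\in[p_i]_w$. The conjuncts $\neg p_j$ and $\mathsf Cp_j$ give $[p_j]_{w,a}=[p_j]_w$. By Lemma 1(2) and item 2,
$$|[p_k]_{w,a}|=|[p_j]_{w,a}|=|[p_j]_w|.$$
By item 1, each member of $[p_k]_w$ lies outside $[p_i]_w$ and is aware of exactly one member of $[p_i]_w$. By Lemma 1(1), awareness between these two sets is symmetric. Hence $[p_k]_w$ is the disjoint union of the sets $[p_k]_{w,a}$ for $a\in[p_i]_w$. ⊠

For a system $S$, let $\varphi_S$ have one conjunct for each equation: $\mathrm{one}(p_i)$, $\langle\mathrm{sum}_{ijk}\rangle$, or $\langle\mathrm{prod}_{ijk}\rangle$, according to its form. The modal depth of $\varphi_S$ is at most seven. Lemmas 1(2) and 2 give the next statement.

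**Lemma 3.** *If $w,a\Vdash\varphi_S$ and $a$ is aware of finitely many agents in $w$, then the numbers $m_i=|[p_i]_{w,a}|$ solve $S$ in $\mathbb N$.*

### Tree Model

**Lemma 4.** *If $S$ has a solution in $\mathbb N$, then $\varphi_S$ is satisfiable in a finite mutual model.*

*Proof.* Let $m_1,\dots,m_n$ be a solution. The worlds form a tree of depth at most four. Each world $w$ carries a reflexive symmetric graph on $P_w$, and each world other than the root has an *owner*. Write $N_w(a)$ for the set of neighbours of $a$ in $w$, including $a$.

The root contains, for each $i$, exactly $m_i$ agents that satisfy $p_i$ and no other variable. It also contains an agent $a_0$ that satisfies no variable. Its graph is complete.

Let $w$ have depth less than four, and let $a\in P_w$ not be its owner. For each reflexive symmetric graph on $N_w(a)$ in which $a$ is adjacent to everyone, add a child of $w$ that is owned by $a$, has agent set $N_w(a)$, and carries this graph. For children of depth four, use only the complete graph. In each child, $a$ satisfies no variable and the other agents keep their values from $w$.

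The classes of $\sim_a$ are the sets consisting of a world $w$, which contains $a$ but is not owned by her, together with its children owned by $a$. This defines a finite model.

Agent $a$ has the same neighbours $N_w(a)$ in all worlds of such a class. They are exactly the agents present in all these worlds: either the class contains a child of $w$, or $w$ has depth four and a complete graph. So awareness coincides with adjacency, and the model is mutual.

The neighbours of $a$ other than $a$ keep their values across the class. Hence, for Boolean $\alpha$, an agent satisfies $\mathsf C\alpha$ whenever she is adjacent to all other $\alpha$-agents. Note also that an agent who satisfies a sort in $w$ does not own $w$. Three facts follow.

(a) If $\varphi$ holds throughout a child of $w$ owned by $a$, then $w,a\Vdash\langle\varphi\rangle$.

(b) Suppose that $w$ has depth at most two, that $a\in P_w\setminus[\beta]_w$ does not own $w$, and that $a$ has exactly one neighbour $b\in[\beta]_w$. Then $w,a\Vdash\mathrm{one}(\beta)$. To see this, take a child $u$ of $w$ owned by $a$. There $b$ is the only $\beta$-agent, so $u,b\Vdash\mathsf C\beta$. A child of $u$ owned by $b$ has no $\beta$-agent, so $u,b\Vdash\neg\mathsf D\beta$. Now apply (a).

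(c) Suppose that $w$ has depth at most two, the sets $[\alpha]_w$ and $[\beta]_w$ are disjoint, and the edges between them form a perfect matching. Then $\mathrm{eq}(\alpha,\beta)$ holds throughout $w$, by (b).

We check that $a_0$ satisfies each conjunct of $\varphi_S$ at the root.

*Case I:* $m_i=1$. Apply (b).

*Case II:* $m_i+m_j=m_k$. Choose a child owned by $a_0$ in which the edges between the $(p_i\vee p_j)$-agents and the $p_k$-agents form a perfect matching. Apply (c) and (a).

*Case III:* $m_i\cdot m_j=m_k$. Divide the $p_k$-agents into blocks of size $m_j$, one for each $p_i$-agent. Choose the child $u$ owned by $a_0$ whose edges, apart from loops and edges at $a_0$, join each $p_i$-agent to her block and to all $p_j$-agents.

In $u$, every $p_k$-agent satisfies $\mathrm{one}(p_i)$ by (b). Every $p_i$-agent satisfies $\neg p_j\wedge\mathsf Cp_j$. She also owns a child of $u$, of depth two, in which her block is perfectly matched with the $p_j$-agents. By (c) and (a), she satisfies $\langle\mathrm{eq}(p_j,p_k)\rangle$. Thus $\mathrm{prod}_{ijk}$ holds throughout $u$, and (a) applies. ⊠

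**Theorem 1 (non-axiomatisability).** *Let $\mathcal M$ be a class of epistemic models that contains all finite mutual models. Suppose that, in every world of every model in $\mathcal M$, each agent is aware of finitely many agents. Then validity of $\Phi$-formulae in $\mathcal M$ is $\Pi^0_1$-hard, even at modal depth at most seven. In particular, no system with a recursively enumerable set of theorems is sound and complete for $\mathcal M$.*

*Proof.* By Lemmas 3 and 4, $\neg\varphi_S$ is valid in $\mathcal M$ exactly when $S$ has no solution in $\mathbb N$. ⊠

The construction in Lemma 4 also turns a solution in infinite cardinals into an infinite model. So the system $m_1=1$, $m_2+m_1=m_3$, $m_2\cdot m_1=m_3$ gives a satisfiable formula that holds only for agents aware of infinitely many others.

We now show that admitting infinite models restores decidability.

## Tame Sets

Let $\overline{\mathbb N}=\mathbb N\cup\{\omega\}$, and let $\Gamma$ be a finite set. A *box* in $\overline{\mathbb N}^\Gamma$ is a product of sets of the forms $\{n\}$ and $\{n,n+1,\dots,\omega\}$, with $n\in\mathbb N$. Boxes are a base of a compact Hausdorff topology, in which sums of coordinates are continuous.

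**Definition 3.** A subset of $\overline{\mathbb N}^\Gamma$ is *tame* if it is closed and recursively enumerable.

Now let $\Gamma$ be a set of colours with an involution $c\mapsto\bar c$. A *colouring* of a finite or countable set assigns a colour $g(a,b)$ to every ordered pair of distinct vertices, so that $g(b,a)=\overline{g(a,b)}$. The *degree* $d_a\in\overline{\mathbb N}^\Gamma$ counts, for each $c$, the vertices $b$ with $g(a,b)=c$.

For $Z\subseteq\overline{\mathbb N}^\Gamma$, let $Z^*$ be the set of degrees that occur in colourings all of whose degrees lie in $Z$. We show that this operation preserves tameness, using finite descriptions of colourings.

**Definition 4.** A *blueprint* consists of disjoint finite sets $F$, $E$, $T$, a colouring $g$ of $X=F\cup E$, a colour $g(s,t)$ for all $s\in X\cup T$ and $t\in T$, and a vector $v_s\in\overline{\mathbb N}^\Gamma$ for each $s\in X\cup T$. For $Y\subseteq X$, write
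$$
n^Y_s(c)=\begin{cases}|\{a\in Y\setminus\{s\}: g(s,a)=c\}|&\text{if }s\in X,\\ |\{a\in Y: g(a,s)=\bar c\}|&\text{if }s\in T.\end{cases}
$$
We require that, for all $s\in X\cup T$ and all colours $c$:

1. $n^X_s(c)\le v_s(c)$;
2. for each $t\in T$, we have $v_s(g(s,t))=\omega$, and also $v_t(\overline{g(s,t)})=\omega$ if $s\in T$;
3. if $s\in F$ and $n^X_s(c)<v_s(c)$, then $c=g(s,t)$ for some $t\in T$;
4. if $s\notin F$ and $n^F_s(c)<v_s(c)$, then $n^X_t(\bar c)<v_t(\bar c)$ for some $t\in T$.

The elements of $T$ are templates, each of which will be copied infinitely often.

**Lemma 5.** *If all vectors of a blueprint lie in $Z$, then $v_s\in Z^*$ for every $s\in F$.*

*Proof.* Start from the colouring of $X$ and add copies of templates one at a time. For a vertex $y$, let $\hat y$ be $y$ if $y\in X$, and its template otherwise. The *target* of $y$ is $v_{\hat y}$. There are two kinds of steps.

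An *ordinary step* adds a copy $z$ of a template $t$ and gives each pair $(y,z)$ its default colour $g(\hat y,t)$.

A *repair step* applies to a vertex $y\notin F$ whose current degree in colour $c$ is below its target. It adds a copy $z$ of a template $t$ with $n^X_t(\bar c)<v_t(\bar c)$. The pair $(y,z)$ receives colour $c$, and all other new pairs receive their default colours. Such a template exists by item 4. Indeed, pairs meeting $F$ always have the colours given by the blueprint, so the current $c$-degree of $y$ is at least $n^F_{\hat y}(c)$.

No degree ever exceeds its target. This holds initially by item 1. At an old vertex, a default colour has target $\omega$ by item 2, and a repair only reduces a deficit. At the new vertex $z$, consider a colour $c'$ with finite target. By item 2, default pairs with earlier copies contribute nothing to it. Default pairs with $X$ contribute at most $n^X_t(c')$. A repair contributes one more only if $c'=\bar c$, and the choice of $t$ allows this.

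Schedule the steps so that each template is copied infinitely often, and each vertex outside $F$ is considered for repair in each colour infinitely often. In the limit, all vertices outside $F$ reach their targets. The vertices in $F$ do so by items 2 and 3. ⊠

**Lemma 6.** *If $Z$ is closed and $v\in Z^*$, then some blueprint has all its vectors in $Z$ and has $v_r=v$ for some $r\in F$.*

*Proof.* Take a colouring $g$ of a set $A$ with all degrees in $Z$ and with $d_r=v$. Call a colour *thick* if there is an infinite family of pairwise disjoint pairs of that colour. For every other colour, choose a maximal disjoint family, which is finite. Let $F$ consist of $r$ and all endpoints of these finite families. Then every pair outside $F$ has a thick colour.

Divide $A\setminus F$ into finitely many classes according to the colours towards the individual members of $F$. Let $E$ be the union of the finite classes. Let $T$ consist of the following nonprincipal ultrafilters on $A$:

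- for each infinite class, one that contains this class;
- for each thick colour $c$, one that contains the set of second endpoints of an infinite disjoint family of $c$-pairs.

For $a\in X$ and $s,t\in T$, put
$$v_a=d_a,\qquad v_t=\lim_{z\to t}d_z,\qquad g(a,t)=\lim_{z\to t}g(a,z),\qquad g(s,t)=\lim_{y\to s}\lim_{z\to t}g(y,z).$$
These ultrafilter limits exist by compactness. All the vectors lie in $Z$ because $Z$ is closed. We verify Definition 4.

*Item 1.* This is clear for $s\in X$. For $t\in T$, $t$-almost every $z$ has $g(a,z)=g(a,t)$ for all $a\in X$, and hence $d_z\ge n^X_t$.

*Item 2.* Since $t$ is nonprincipal, every vertex $y$ has infinite degree in the colour $\lim_{z\to t}g(y,z)$. This gives the first equality, after taking a limit if $s\in T$. Now let $s\in T$ and $c=g(s,t)$. Infinitely many $y$ satisfy $\lim_{z\to t}g(y,z)=c$. Choosing any $k$ of them shows that $d_z(\bar c)\ge k$ for $t$-almost every $z$. Thus $v_t(\bar c)=\omega$.

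*Item 3.* Here $g(s,z)=c$ for some $z\notin X$. The class of $z$ is infinite, and its ultrafilter $t$ has $g(s,t)=c$.

*Item 4.* Here some vertex outside $F$ has a $c$-neighbour outside $F$: take $s$ itself if $s\in E$, and $s$-almost any vertex if $s\in T$. So $c$ is thick. Let $t$ be its ultrafilter. Only finitely many pairs of the chosen family meet $X$. Hence $t$-almost every $z$ has a $\bar c$-neighbour outside $X$, in addition to $n^X_t(\bar c)$ such neighbours in $X$. Therefore $v_t(\bar c)>n_t^X(\bar c)$. ⊠

**Lemma 7.** *If $Z$ is tame, then so is $Z^*$. An algorithm enumerating $Z^*$ can be computed from one enumerating $Z$.*

*Proof.* Up to renaming, blueprints are finite objects, and Definition 4 is decidable. By Lemmas 5 and 6, we enumerate $Z^*$ by listing the blueprints whose vectors have all appeared in the enumeration of $Z$.

For closedness, regard colourings as first-order structures. Membership of a degree in a given box is first-order expressible. The complement of $Z$ is a union of boxes, so a first-order theory says that all degrees lie in $Z$.

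Let $v$ be in the closure of $Z^*$. Add a constant, with axioms placing its degree in every box that contains $v$. The resulting theory is finitely satisfiable. By the compactness and Löwenheim–Skolem theorems, it has an at most countable model. There the constant has degree $v$. ⊠

## Decidability

### Two-Variable Language

The language $\Psi$ has two variables $x$ and $y$. Its atoms are $p(x)$, $p(y)$, $q(x,y)$, $q(y,x)$, and $x=y$, for unary predicates $p$ and binary predicates $q$. It is closed under $\neg$, $\to$, $\exists x$, $\exists y$, $\mathsf K_x$, and $\mathsf K_y$.

A *total model* has a nonempty set of agents, a set of worlds, an interpretation of the predicates in each world, and an equivalence relation $\sim_a$ on all worlds for each agent $a$. Quantifiers range over all agents. The modality $\mathsf K_x$ ranges over the worlds that the value of $x$ cannot distinguish from the current one, and likewise for $\mathsf K_y$.

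Let $\psi^\dagger$ be $\psi$ with $x$ and $y$ exchanged everywhere, where $y=x$ is identified with $x=y$. Take a fresh unary predicate $e$ for presence. Abbreviate $\mathsf K_x(e(x)\to\psi)$ by $\mathsf K^e_x\psi$, and similarly for $y$. The following translation of $\Phi$ into $\Psi$ commutes with the Boolean connectives:
$$
\begin{aligned}
p^\circ&=p(x),\qquad(\mathsf K\varphi)^\circ=\mathsf K^e_x\varphi^\circ,\\
(\mathsf R\varphi)^\circ&=\exists y\,(e(y)\wedge\varphi^{\circ\dagger}\wedge\mathsf K^e_xe(y)),\\
(\mathsf D\varphi)^\circ&=\mathsf K^e_x\exists y\,(e(y)\wedge\varphi^{\circ\dagger}),\\
(\mathsf C\varphi)^\circ&=\forall y\,\big(e(y)\wedge x\ne y\wedge\varphi^{\circ\dagger}\to\mathsf K^e_x(e(y)\wedge\varphi^{\circ\dagger}\wedge\mathsf K^e_ye(x))\big).
\end{aligned}
$$

**Lemma 8.** *A formula $\varphi\in\Phi$ is valid in all epistemic models iff $e(x)\to\varphi^\circ$ is valid in all total models. The same holds for finite models.*

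*Proof.* A total model yields an epistemic model: read $e$ as presence, and restrict the relations and unary predicates accordingly. By induction, $\varphi$ and $\varphi^\circ$ agree at present agents. Every epistemic model with at least one agent arises in this way, by making each world without $a$ a singleton class of $\sim_a$. ⊠

### Scenes

Fix $\theta\in\Psi$ of modal depth $d$. Let $\Sigma$ consist of its subformulae and their images under $\dagger$.

**Definition 5.** A *scene* on a nonempty, at most countable set $A$ assigns a set $G(a,b)\subseteq\Sigma$ to all $a,b\in A$. For formulae in $\Sigma$, we require that

1. $G(a,b)$ obeys the truth tables of $\neg$ and $\to$;
2. $\psi\in G(a,b)$ iff $\psi^\dagger\in G(b,a)$;
3. $(x=y)\in G(a,b)$ iff $a=b$;
4. $p(x)\in G(a,b)$ iff $p(x)\in G(a,a)$;
5. $\exists y\,\psi\in G(a,b)$ iff $\psi\in G(a,c)$ for some $c$;
6. if $\mathsf K_x\psi\in G(a,b)$, then $\psi\in G(a,b)$.

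Each world of an at most countable total model gives a scene, where $G(a,b)$ collects the formulae true under $x\mapsto a$, $y\mapsto b$.

The *label* of $(a,b)$ is the set of formulae of the form $\mathsf K_x\psi$ in $G(a,b)$, together with a token $\star$ if $a=b$. There are finitely many possible labels. A *view* is a vector over $\overline{\mathbb N}$ indexed by labels. The view *of* $a$ counts, for each label, the elements $b$ such that $(a,b)$ has that label.

For a set $V$ of views, a *$V$-scene* is a scene in which the views of all elements lie in $V$. For a label $L$ and $\psi\in\Sigma$, let $V[L,\psi]$ be the set of views of those elements $a$ of $V$-scenes $G$ for which some pair $(a,b)$ has label $L$ and $\psi\notin G(a,b)$.

**Lemma 9.** *If $V$ is tame, then so is $V[L,\psi]$, and its enumeration algorithm can be computed from that of $V$.*

*Proof.* The finitely many one-element scenes can be treated directly. Represent any other scene by the colouring
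$$g(a,b)=\big(G(a,a),G(a,b),G(b,b)\big),$$
with the involution $(s,t,s')\mapsto(s',t^\dagger,s)$.

A colouring with at least two vertices represents a scene exactly when, at each vertex $a$, the colours that occur have a common first component, and Definition 5 holds for all pairs $(a,b)$. For $b\ne a$, item 2 is built into the involution. So these conditions depend only on which coordinates of $d_a$ are nonzero. The same is true of the existence of a pair $(a,b)$ with label $L$ that omits $\psi$. Every condition of this kind defines a closed and decidable set of degrees.

The view of $a$ is a continuous computable function of $d_a$: the common first component gives the starred label, and the other counts are sums of coordinates. Hence the set $Z$ of nonzero degrees that satisfy the scene conditions and have their views in $V$ is tame. By Lemma 7, so is $Z^*$.

Intersect $Z^*$ with the condition on $L$ and $\psi$, and pass to views. The result is recursively enumerable. It is closed because it is a continuous image of a compact set. ⊠

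**Definition 6.** A *demand* of a view $v$ is a pair $(L,\psi)$ with $v(L)>0$ and $\mathsf K_x\psi\in\Sigma\setminus L$. Let $V_0$ be the set of all views, and let
$$V_{k+1}=\{v\mid v\in V_k[L,\psi]\text{ for every demand }(L,\psi)\text{ of }v\}.$$

Each $V_{k+1}$ is a finite intersection of sets $\{v\mid v(L)=0\}\cup V_k[L,\psi]$. By Lemma 9 and induction, all sets $V_k$ and $V_k[L,\psi]$ are tame, with enumeration algorithms computable from $\theta$ and $k$.

### Model Construction

**Lemma 10.** *Formula $\theta$ is false somewhere in some total model iff $V_d[L,\theta]\neq\varnothing$ for some label $L$. If one of these sets contains a view with only finite entries, then the model can be chosen finite.*

*Proof.* $(\Rightarrow)$ The semantics of $\Psi$ translates into two-sorted first-order logic, so we may take the model to be at most countable. We show by induction on $k$ that the scenes of all its worlds are $V_k$-scenes. The case $k=0$ is trivial.

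Suppose that $(a,b)$ has label $L$ in $w$ and $\mathsf K_x\psi\in\Sigma\setminus L$. Then $\psi$ fails for $(a,b)$ in some $u\sim_a w$. Every pair $(a,c)$ has the same label in $u$ as in $w$. So the scene of $u$ places the view of $a$ in $V_k[L,\psi]$. This completes the induction. A world refuting $\theta$ now gives an element of some $V_d[L,\theta]$.

$(\Leftarrow)$ Take a $V_d$-scene on a set $A$ in which some pair omits $\theta$. We build a tree of worlds. Each world $w$ has a level $\ell(w)$ and a $V_{\ell(w)}$-scene $G_w$ on $A$. The root has level $d$ and carries the given scene. Every other world has an owner in $A$.

Suppose that $\ell(w)>0$, that $a$ does not own $w$, and that $\mathsf K_x\psi\in\Sigma\setminus G_w(a,b)$. For each such $a,b,\psi$, add a child $u$ of level $\ell(w)-1$, owned by $a$, such that

- every pair $(a,c)$ has the same label in $G_u$ as in $G_w$, and
- $\psi\notin G_u(a,b)$.

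To obtain $G_u$, use Definition 6. It gives a $V_{\ell(w)-1}$-scene with a pair $(a',b')$ that omits $\psi$ and has the label of $(a,b)$, where $a'$ has the view of $a$. Since the views agree, there is a bijection from this scene onto $A$ that sends $a'$ to $a$, sends $b'$ to $b$, and preserves the labels of pairs starting at $a'$. Transport the scene along this bijection.

A class of $\sim_a$ consists of a world not owned by $a$, called its *head*, and the children of that world owned by $a$. In world $w$, let $p$ hold of $a$ iff $p(x)\in G_w(a,a)$. Let $q$ hold of $(a,b)$ iff $q(x,y)\in G_w(a,b)$.

**Claim.** *If $\psi\in\Sigma$ has modal depth at most $\ell(w)$, then $\psi$ holds of $(a,b)$ in $w$ iff $\psi\in G_w(a,b)$.*

*Proof of Claim.* We use induction on the length of $\psi$. Items 1–5 of Definition 5 handle atoms, connectives, and quantifiers. By item 2, it remains to consider $\psi=\mathsf K_x\chi$.

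The head of the $\sim_a$-class of $w$ has level at least $\ell(w)\ge1$. So every world of the class has level at least $\ell(w)-1$, and the induction hypothesis applies to $\chi$ there. The pair $(a,b)$ has the same label across the class. If this label contains $\mathsf K_x\chi$, then $\chi$ holds of $(a,b)$ across the class by item 6. Otherwise, a child of the head in this class refutes $\chi$. ⊠

Thus $\theta$ fails at the root. If the initial view has only finite entries, then $A$ is finite, and so is the tree. ⊠

**Theorem 2 (decidability).** *Validity of $\Psi$-formulae in all total models is decidable. Consequently, validity of $\Phi$-formulae in all epistemic models is decidable.*

*Proof.* The valid $\Psi$-formulae are recursively enumerable by the first-order translation. The invalid ones are recursively enumerable by Lemma 10 and the effective tameness of the sets $V_d[L,\theta]$. The second statement follows from Lemma 8. ⊠

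## Finite Models without Equality

Equality enters the translation only through the word "other" in the reading of $\mathsf C$. This section shows that Theorem 1 depends on it. We use the theorem of Mortimer (1975): every satisfiable relational first-order sentence with two variables, possibly with equality, has a finite model.

**Theorem 3 (finite models).** *An equality-free formula $\theta\in\Psi$ that fails in some total model fails in a finite one.*

*Proof.* Take an at most countable countermodel $M$. Give each agent a twin with the same predicates and the same indistinguishability relation. This preserves equality-free formulae.

The *support* of a view is the set of labels with positive count. Call a support *real* if it belongs to an agent in some world of $M$. Because of the twins, a real support contains the unstarred version of its starred label. Call a view *$N$-large* if its support is real, its starred label has count one, and its other positive counts are finite and at least $N$.

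**Claim.** *Let $N\ge1$, and let $V$ contain all $N$-large views. Suppose that, in a world of $M$, agent $a$ has support $O$ and some pair $(a,b)$ has label $L$ and omits $\psi$. Then, for some $N'$, all $N'$-large views with support $O$ lie in $V[L,\psi]$.*

*Proof of Claim.* Use one binary predicate for each formula in $\Sigma$. A two-variable sentence says that these predicates form a scene, that all supports are real, and that $a$ and $b$ as above exist. By Mortimer's theorem, there is such a finite scene, say with $h$ elements.

Replace each element by $N$ copies, giving each pair of copies the formula set of the original pair. Since $\Sigma$ has no equality, the result is a scene. Supports are unchanged because they are real, and all views are $N$-large.

Fix a copy of $a$. Each of its counts is at most $N'=Nh$. Each unstarred positive count can be raised independently to any value at least $N'$, by adding copies of an element other than $a$ that has the corresponding label. All views remain $N$-large, and a pair with label $L$ still omits $\psi$. ⊠

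Every demand of a view with real support $O$ is witnessed in $M$ by an agent with support $O$, as in the first part of Lemma 10. There are finitely many supports and demands. By the Claim and induction on $k$, there is therefore an $N_k$ such that $V_k$ contains all $N_k$-large views.

Apply the Claim once more, with $V=V_d$ and $\psi=\theta$. Some $V_d[L,\theta]$ then contains a view with only finite entries, and Lemma 10 gives a finite countermodel. ⊠

Naumov and Pavlova (2025, Theorems 1 and 2) prove that their system derives exactly the $\mathsf C$-free formulae valid in all epistemic models. These formulae have equality-free translations. By Lemma 8 and Theorem 3, the same system derives exactly the $\mathsf C$-free formulae valid in all finite models.

## Conclusion

For single formulae, the completeness theorem for knowledge and the two forms of awareness extends to finite models. After the modality $\mathsf C$ is added, no effective system is sound and complete for finite models, or for models in which each agent is aware of finitely many agents. Finiteness is the cause of this failure, since the extended logic is decidable over arbitrary models. The decision procedure given here comes with no complexity bound. Finding one remains open, as does the existence of a finite axiomatisation of $\mathsf C$ over arbitrary models.
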